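# The integrality gap of low-latency virtual backbones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A latency-$s$ connected dominating set (CDS) is a set of relay nodes through which any two nodes of a network can communicate in at most $s$ hops. Validi and Buchanan find a smallest one with an integer program, CUT, whose constraints are length-bounded vertex cuts. In this paper, we ask how far its linear programming (LP) bound can fall below the optimum. For hop-based distances and every fixed $s\ge3$, we show that the worst-case integrality gap on $n$ nodes is $n^{1-1/(s-1)+o(1)}$. This is attained by bidirected graphs whose diameter is $s$ or $s-1$, even for the stronger path-flow relaxation. If the diameter is at most $s-2$, the exponent drops below $1/2$. We also prove that CUT is at least as strong as the compact formulation POLY, whose gap is $\Theta(n)$, and we give a randomized $\tilde O(n^{(s-2)/(2s-3)})$-approximation algorithm. Letting $s$ grow, our construction shows that the flow relaxation of directed Steiner forest with edge costs has integrality gap $n^{1-o(1)}$. This improves the lower bound $n^{1/2-o(1)}$ and is optimal up to the $o(1)$.

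**Keywords:** connected dominating set; latency; hop constraint; length-bounded cut; integrality gap; Ruzsa–Szemerédi graph; directed Steiner forest

## 1 Introduction

A virtual backbone is the set of nodes that forward traffic in a wireless network. A designer wants few such nodes, but also wants every message to arrive quickly. Validi and Buchanan (2020) formalized these goals as follows. We state their definitions for hop-based distances, which are used throughout this paper.

**Definition 1** (latency-$s$ CDS). *In a directed graph $G=(V,E)$, a set $D\subseteq V$ is a latency-$s$ CDS if each vertex can reach each other vertex by a path that has at most $s$ edges and has its interior in $D$.*

**Definition 2** (length-$s$ vertex cut). *A set $C\subseteq V$ is a length-$s$ vertex cut if $\operatorname{diam}(G-C)>s$.*

They showed that the latency-$s$ CDS's are exactly the sets that meet all length-$s$ vertex cuts. This gives the formulation CUT, whose LP relaxation is

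$$z_{\rm CUT}:=\min\Big\{\sum_{v\in V}x_v\ \Big|\ \sum_{v\in C}x_v\ge1\text{ for each length-}s\text{ vertex cut }C,\ \ x\in[0,1]^V\Big\}.$$

In their experiments, CUT far outperforms a compact formulation called POLY. Still, it struggles when $s$ is close to the diameter. On one 200-node instance with $s=3$, an hour of computation leaves a lower bound of 8 and an upper bound of 22, and separating fractional points does not help. This suggests a question that, to our knowledge, has not been asked.

**Question.** Suppose that every length-$s$ vertex cut inequality were available for free. What would the resulting bound say about the size $\gamma$ of a minimum latency-$s$ CDS?

We show that, in a graph with $n$ vertices,

$$\frac{\gamma}{n}\le 8\left(\frac{z_{\rm CUT}\ln n}{n}\right)^{1/(s-1)}.\tag{1}$$

Our main result is that, for each fixed $s\ge3$, inequality (1) is tight up to a factor $n^{o(1)}$ at every polynomial scale of $z_{\rm CUT}$. In particular, the LP bound can be $n^{o(1)}$ while every backbone needs $n^{1-1/(s-1)-o(1)}$ nodes.

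### 1.1 Previous Work

Validi and Buchanan (2020) give a fractional point that satisfies POLY but not CUT, and they leave open whether CUT is always at least as strong. They do not study integrality gaps. Salemi and Buchanan (2020) compare related formulations for low-diameter clusters.

Polynomial gaps are known for other network design relaxations. Dinitz and Krauthgamer (2011) obtain $\Omega(n^{1/3-\varepsilon})$ for directed spanners of constant stretch, starting from instances of Min-Rep. Li and Laekhanukit (2022) obtain $\Omega(n^{0.0418})$ for directed Steiner tree. For directed Steiner forest, the best bound that we know of is $n^{1/2-o(1)}$, due to Bodwin et al. (2023). Their proof exploits a connection to the Ruzsa–Szemerédi problem, following a question of Alon et al. (2012).

Our construction belongs to the same family. Its building blocks are the disjoint-unique-paths graphs and the embedding product of Assadi et al. (2024), who apply them recursively to prove streaming lower bounds. These graphs rest on the sphere argument of Behrend (1946). We add independent random relabelings to the product, and we prove that small vertex sets then miss many of its path collections.

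On the algorithmic side, Kuo (2018) studies backbones in which a route may use $\alpha$ times as many relays as a shortest path does. He obtains the approximation ratio $O(n^{1-1/\alpha}\log^{1/\alpha}n)$, and also $O(\sqrt n\log n)$ when $\alpha\ge5$. These guarantees are relative to the integer optimum. Charikar et al. (2011) combine LP rounding with a greedy algorithm to approximate Min-Rep within $O(n^{1/3}\log^{2/3}n)$. Section 5 uses ideas from both papers.

### 1.2 Notation and Terminology

Throughout, $s\ge2$ is an integer and $k:=s-1$. The directed graph $G=(V,E)$ has $n$ vertices, has diameter at most $s$, and is not complete. When we construct an undirected graph, it is understood to be bidirected. Out- and in-neighborhoods are denoted $N^+(v)$ and $N^-(v)$. We write $x(C):=\sum_{v\in C}x_v$ and $[m]:=\{1,\dots,m\}$.

A *demand* is a pair $(a,b)\notin E$ with $a\ne b$. Paths are simple, and a path is *short* if it has at most $s$ edges. Thus, a short path has at most $k$ interior vertices. The following restates Definition 2.

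**Observation 1.** *If $(a,b)$ is a demand and $C$ meets the interior of every short $a$-$b$ path, then $C\setminus\{a,b\}$ is a length-$s$ vertex cut. Every length-$s$ vertex cut arises in this way.*

In particular, $z_{\rm CUT}\ge1$. A latency-$s$ CDS is *$r$-robust* if it remains one after any fewer than $r$ of its members stop relaying. The $r$-robust version of CUT has right-hand sides $r$.

The *integrality gap* of a formulation is the largest ratio of its integer optimum to its LP optimum, over feasible instances with at most $n$ vertices.

### 1.3 Our Contributions

In Section 2, we compare the formulations. We prove that CUT is at least as strong as POLY, and that POLY has gap $\Theta(n)$ for each fixed $s\ge3$.

In Section 3, we prove inequality (1) by randomized rounding. The proof also covers the $r$-robust variant.

In Section 4, we prove the matching lower bound for each fixed $s\ge3$. It holds for a stronger path-flow relaxation, for each fixed $r$, and after $n^{1-o(1)}$ rounds of the Sherali–Adams hierarchy applied to CUT. We also deduce the gap $n^{1-o(1)}$ for directed Steiner forest.

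In Section 5, we give two ways to get below the worst-case exponent when $s$ is fixed. One is to allow two hops more than the diameter. The other is to supplement the LP with a greedy algorithm, which also improves Kuo's ratios for each fixed integer $\alpha\ge2$.

In Section 6, we conclude.

## 2 The Relative Strength of the Formulations

In this section, we place CUT between two formulations whose size is polynomial for fixed $s$.

### 2.1 Formulations POLY and FLOW

The relaxation of POLY minimizes $x(V)$. Besides $x$, it has variables $y^t_{ab}$ for $2\le t\le s$ and $w^t_{ab}$ for $2\le t<s$, where $a\ne b$. All variables lie in $[0,1]$, and the constraints are

$$
\begin{aligned}
&x_v\le y^2_{ab} && v\in N^+(a)\cap N^-(b)\\
&y^2_{ab}\le x(N^+(a)\cap N^-(b))\\
&y^{t-1}_{av}+x_v-1\le y^t_{ab} && v\in N^-(b)\setminus\{a\},\ t\ge3\\
&y^t_{ab}\le\textstyle\sum_{v\in N^-(b)\setminus\{a\}}w^{t-1}_{av} && t\ge3\\
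&y^t_{ab}+x_b-1\le w^t_{ab}\le\min\{y^t_{ab},x_b\} && t<s,
\end{aligned}
$$

together with

$$\sum_{t=2}^s y^t_{ab}\ge1\qquad\text{for each demand }(a,b).\tag{2}$$

We do not include the optional symmetry equations that Validi and Buchanan suggest for bidirected graphs.

Given $x\in[0,1]^V$, define its *canonical extension* recursively by

$$y^2_{ab}=\min\{1,x(N^+(a)\cap N^-(b))\},\quad w^t_{ab}=\min\{y^t_{ab},x_b\},\quad y^t_{ab}=\min\Big\{1,\sum_{v\in N^-(b)\setminus\{a\}}w^{t-1}_{av}\Big\}.$$

Since $y+x-1\le\min\{y,x\}$ on $[0,1]^2$, this extension satisfies every constraint except possibly (2).

The relaxation FLOW also minimizes $x(V)$ over $x\in[0,1]^V$. For each demand $(a,b)$ separately, it requires nonnegative weights on the short $a$-$b$ paths that sum to one. The paths having $v$ in their interior may have total weight at most $x_v$.

**Proposition 1.** *If $x$ is feasible for the relaxation of CUT, then its canonical extension is feasible for the relaxation of POLY. Moreover, $z_{\rm POLY}\le z_{\rm CUT}\le z_{\rm FLOW}\le\gamma$.*

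*Proof.* We claim that if $y^t_{ab}<1$, then some set $C^t_{ab}$ with $x(C^t_{ab})\le y^t_{ab}$ meets the interior of each $a$-$b$ path with exactly $t$ edges. For $t=2$, take $N^+(a)\cap N^-(b)$.

For $t\ge3$, the value $y^t_{ab}$ equals the sum of $w^{t-1}_{av}$ over $v\in N^-(b)\setminus\{a\}$. For each such $v$, take the set $\{v\}$ if $w^{t-1}_{av}=x_v$. Otherwise $w^{t-1}_{av}=y^{t-1}_{av}<1$, and we take $C^{t-1}_{av}$. In either case, the set has weight at most $w^{t-1}_{av}$ and meets the interior of each $t$-edge $a$-$b$ path whose last edge is $(v,b)$. The union of these sets proves the claim.

If (2) fails for a demand $(a,b)$, then $\bigcup_tC^t_{ab}$ has weight less than one. By Observation 1, $x$ violates CUT. This proves the first statement and the first inequality. The second inequality holds because each cut meets all short paths of some demand. The third is immediate. □

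### 2.2 The Integrality Gap of Formulation POLY

The following device, which we use again in Section 4, takes care of all demands except those between two chosen sets.

Let $H$ be an undirected graph with nonempty layers $V_0,\dots,V_s$ whose edges join consecutive layers. To *frame* $H$, add a path of new vertices $g_0,\dots,g_{s-1}$, called *hubs*, and join $g_i$ to all of $V_i\cup V_{i+1}$. The vertices of $V_i$ have *level* $i$, and $g_i$ has level $i+\frac12$.

**Lemma 1.** *In the framed graph:*

1. *any two vertices are joined by a short path whose interior consists of hubs, unless one is in $V_0$ and the other is in $V_s$;*
2. *every short path from $V_0$ to $V_s$ lies in $H$ and has one vertex in each layer.*

*Proof.* Two vertices of one layer have a common hub. For $i<j$, the hubs $g_i,\dots,g_{j-1}$ join any vertex of $V_i$ to any vertex of $V_j$ using $j-i+1$ edges. A hub reaches any vertex through hubs using at most $s$ edges. This proves item 1.

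No edge changes the level by more than one. So, a short path from $V_0$ to $V_s$ gains exactly one level with each edge, and it cannot visit a hub. □

**Proposition 2.** *For each fixed $s\ge3$, the integrality gap of POLY is $\Theta(n)$. In fact, there are bidirected graphs with $z_{\rm POLY}\le3s$ and $z_{\rm CUT}=\Omega(n)$.*

*Proof.* The constraints of POLY imply $y^t_{ab}\le x(V)$. Hence $z_{\rm POLY}\ge1/k$ by (2), and the gap is at most $kn$.

For the lower bound, take disjoint sets $V_0$, $V_s$, $A_1,\dots,A_k$, $B_1,\dots,B_k$, each of size $q$, and let $V_i=A_i\cup B_i$ for $i\in[k]$. In the chain $V_0,A_1,\dots,A_k,V_s$, join the first two sets by a perfect matching and all other consecutive sets completely. In the chain $V_0,B_1,\dots,B_k,V_s$, use the matching for the last two sets instead. Frame the result, so that $n=2sq+s$.

By Lemma 1, a short path from $a\in V_0$ to $b\in V_s$ contains the partner of $a$ in $A_1$ or the partner of $b$ in $B_k$. Pairing $V_0$ with $V_s$ gives $q$ disjoint cuts, so $z_{\rm CUT}\ge q$.

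Now let $x$ equal one on the hubs and $1/q$ elsewhere, so that $x(V)=3s$. Take its canonical extension. A demand joined by a $t$-edge short path through hubs has $y^t=1$. For $a\in V_0$, we have $y^2_{av}\ge1/q$ for all $q$ vertices $v\in A_2$. The recursion then gives $y^t_{av}=1$ for $v\in A_t$ and $3\le t\le k$, and $y^s_{ab}=1$ for $b\in V_s$. The other chain handles the demands from $V_s$ to $V_0$. Thus (2) holds. □

## 3 The Cost of Rounding

In this section, we show that CUT does better. A short path needs up to $k$ relays at once, so we sample each vertex with probability proportional to the $k$th root of its LP value.

We use Janson's inequality (Janson et al., 2000, Theorem 2.18). Let $D$ contain each element of a finite set independently, and let $A_1,A_2,\dots$ be finitely many nonempty subsets, not necessarily distinct. For any weights $c_i>0$,

$$\Pr[\text{no }A_i\subseteq D]\le\exp\left(-\frac{\big(\sum_ic_i\Pr[A_i\subseteq D]\big)^2}{\sum_{(i,j):A_i\cap A_j\ne\emptyset}c_ic_j\Pr[A_i\cup A_j\subseteq D]}\right),\tag{3}$$

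where the denominator includes the terms $i=j$. The usual statement has unit weights. Integer weights follow by repeating sets, and real weights follow by scaling and continuity.

**Theorem 1.** *Let $s\ge2$ and $r\ge1$ be integers. Suppose that $x\in[0,1]^V$ satisfies $x(C)\ge r$ for every length-$s$ vertex cut $C$. Put $\lambda:=4k^2r\ln n$, and let $D$ contain each vertex $v$ independently with probability $p_v:=\min\{1,(\lambda x_v)^{1/k}\}$. With probability at least $1/4$, the set $D$ is an $r$-robust latency-$s$ CDS and*

$$|D|\le8\,n^{1-1/k}\big(r\,x(V)\ln n\big)^{1/k}.$$

*Proof.* Fix a demand $(a,b)$ and a set $F\subseteq V$ with $|F|<r$. Let $\mathcal I$ consist of those interiors of short $a$-$b$ paths that are disjoint from $F$. Choose $f\in\mathbb R_+^{\mathcal I}$ to maximize $\mu:=\sum_If_I$ subject to $\sum_{I\ni v}f_I\le x_v$ for all $v$.

By optimality, the set $T$ of vertices whose constraint is tight meets every member of $\mathcal I$. So $T\cup F$ contains a cut, and

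$$1\le r-|F|\le x(T)\le k\mu .$$

Discard the sets with $f_I=0$. Write $p(A):=\prod_{v\in A}p_v$ and $I':=\{v\in I\mid p_v<1\}$. If some $I'$ is empty, then $D$ surely contains $I$. Otherwise, apply (3) to the sets $I'$ with weights $f_I/p(I')$. The numerator is $\mu^2$.

If $I'\cap J'$ is nonempty and $v$ minimizes $p_v$ over it, then $p(I'\cap J')\ge p_v^k=\lambda x_v$. The denominator is therefore

$$\sum_{I'\cap J'\ne\emptyset}\frac{f_If_J}{p(I'\cap J')}\le\sum_If_I\sum_{v\in I'}\frac1{\lambda x_v}\sum_{J\ni v}f_J\le\frac{k\mu}{\lambda}.$$

Thus, $D$ contains no member of $\mathcal I$ with probability at most $e^{-\lambda\mu/k}\le e^{-\lambda/k^2}=n^{-4r}$. There are at most $n^2(n+1)^{r-1}\le n^{2r}$ choices of $(a,b,F)$. So, $D$ is an $r$-robust latency-$s$ CDS with probability at least $3/4$.

By concavity, $\mathbb E|D|\le n^{1-1/k}(\lambda x(V))^{1/k}$. Also, $(4k^2)^{1/k}\le4$ for each positive integer $k$. By Markov's inequality, the size bound holds with probability at least $1/2$. □

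Taking $r=1$ gives inequality (1).

## 4 The Integrality Gap of Formulation CUT

In this section, we show that the exponents in (1) cannot be improved.

**Theorem 2.** *Fix $s\ge3$ and $\beta\in[0,1]$. There is a sequence of bidirected graphs with $n\to\infty$ for which*

$$z_{\rm CUT}=n^{\beta+o(1)},\qquad z_{\rm FLOW}=n^{\beta+o(1)},\qquad\gamma=n^{1-\frac{1-\beta}{s-1}+o(1)}.$$

*The graphs can be chosen to have diameter exactly $s$. They can also be chosen to have diameter at most $s-1$.*

To prove this theorem, we build a layered graph in which each important demand has almost linearly many disjoint short paths, and no other short paths. This makes the LP cheap. We then randomize the graph so that no vertex set satisfies these demands much better than a random set does. Finally, we dispose of the remaining demands.

### 4.1 Route Systems

The next definition is, in essence, that of a disjoint-unique-paths graph (Assadi et al., 2024). In this section, $k\ge2$.

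**Definition 3** (route system). *A $(W,L,Q)$-system has disjoint layers $V_1,\dots,V_k$, each of size $W$, and has $L$ labels. Each label $\ell$ has a family $\mathcal P_\ell$ of $Q$ vertex-disjoint routes $P=(P_1,\dots,P_k)\in V_1\times\dots\times V_k$. The pairs $(P_i,P_{i+1})$ are the arcs of the system. We require that:*

1. *no arc belongs to two routes, whether of the same label or of different labels;*
2. *every directed path from the first vertex of a route in $\mathcal P_\ell$ to the last vertex of a (possibly different) route in $\mathcal P_\ell$ is itself a route in $\mathcal P_\ell$.*

*A vertex set serves the label $\ell$ if it contains a route of $\mathcal P_\ell$.*

Systems in which $L$ and $Q$ are both $W^{1-o(1)}$ are known from Assadi et al. (2024). We include a construction because we need explicit parameters.

**Lemma 2.** *For each integer $d\ge4$, there is an $(m,q,q)$-system with $m=k^{d^2+d}$ and $q=k^{d^2-3d}$.*

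*Proof.* Let $B:=\{0,\dots,k^d-1\}^d$, which has $k^{d^2}$ elements. Inner products of vectors in $B$ take at most $dk^{2d}\le k^{3d}$ values. So, we can choose $q$ vectors $c\in B$ of equal Euclidean norm. These are the labels. For each label $c$, we can likewise choose $q$ vectors $u\in B$ with the same value of $\langle u,c\rangle$.

Each layer is a copy of $\{0,\dots,k^{d+1}-1\}^d$. The routes of $c$ are $(u,u+c,\dots,u+(k-1)c)$ for the chosen vectors $u$. They are disjoint, and an arc determines both $c$ and $u$.

Suppose that a path with steps $c_1,\dots,c_{k-1}$ runs from $u$ to $u'+(k-1)c$, where $u$ and $u'$ were chosen for $c$. Taking inner products with $c$ gives $\sum_i\langle c_i,c\rangle=(k-1)\|c\|^2$. All labels have the same norm, so $\sum_i\|c_i-c\|^2=0$. Thus, the path is a route of $c$. □

Next, we combine systems. Let $\mathcal S$ be a $(W,L,Q)$-system. Let $\mathcal B$ be an $(m,q,q)$-system with route families $\mathcal R_c$, and identify each of its layers with $[m]$. For each route $P$ of $\mathcal S$ and each $i\in[k]$, choose a permutation $\pi_{P,i}$ of $[m]$.

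The *product* $\mathcal S\circ\mathcal B$ has layers $V_i\times[m]$ and labels $(\ell,c)$. The routes of $(\ell,c)$ are

$$P\circ R:=\big((P_i,\pi_{P,i}(R_i))\big)_{i\in[k]},\qquad P\in\mathcal P_\ell,\ R\in\mathcal R_c .$$

In words, a relabeled copy of $\mathcal B$ is laid along each route of $\mathcal S$.

**Lemma 3.** *For every choice of permutations, $\mathcal S\circ\mathcal B$ is a $(Wm,Lq,Qq)$-system.*

*Proof.* The routes of $(\ell,c)$ are disjoint because those of $\mathcal P_\ell$ are, and so are those of $\mathcal R_c$. An arc of the product projects to an arc of $\mathcal S$, which determines $P$. Undoing the permutations of $P$ gives an arc of $\mathcal B$, which determines $R$. This proves property 1.

Consider a path from the first vertex of $P'\circ R'$ to the last vertex of $P''\circ R''$, both with label $(\ell,c)$. By property 2 of $\mathcal S$, it projects to a route $P\in\mathcal P_\ell$, and disjointness gives $P=P'=P''$. By property 1 of $\mathcal S$, all of its arcs lie in the copy of $\mathcal B$ along $P$. Within this copy, it runs from the first vertex of $R'$ to the last vertex of $R''$. So, it equals $P\circ R$ for some $R\in\mathcal R_c$. □

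### 4.2 Route Systems That Are Hard to Serve

We will take repeated products with random permutations. The permutations chosen early are shared by many of the final labels, so these labels are not served independently of each other. We therefore analyze one product at a time, using a fractional measure of service.

For a function $f$ from the vertices of $\mathcal S$ to $[0,1]$ and a number $\mu>0$, let

$$\Phi_\mu(\mathcal S,f):=\frac1L\sum_\ell\min\Big\{1,\ \mu\sum_{P\in\mathcal P_\ell}\prod_{i=1}^kf(P_i)\Big\}.$$

If $f$ is the indicator function of a set, then $\Phi_1(\mathcal S,f)$ is the fraction of labels that the set serves. For a function $f$ on the vertices of a product, write $\bar f(v):=\frac1m\sum_{u\in[m]}f(v,u)$. Note that the vertex set of the product does not depend on the permutations.

**Lemma 4.** *Let $\mu,\varepsilon>0$. Let $\mathcal F$ be a finite family of functions from the vertices of $\mathcal S\circ\mathcal B$ to $[0,1]$ with $\ln|\mathcal F|<2\varepsilon^2L$. Then the permutations can be chosen so that*

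$$\Phi_\mu(\mathcal S\circ\mathcal B,f)\le\Phi_{\mu q}(\mathcal S,\bar f)+\varepsilon\qquad\text{for all }f\in\mathcal F .$$

*Proof.* Choose the permutations uniformly and independently, and fix $f$. The left-hand side is the average, over the labels $\ell$ of $\mathcal S$, of

$$Y_\ell:=\frac1q\sum_c\min\Big\{1,\ \mu\sum_{P\in\mathcal P_\ell}\sum_{R\in\mathcal R_c}\prod_{i=1}^kf\big(P_i,\pi_{P,i}(R_i)\big)\Big\}.$$

The $k$ factors in each product are independent, with means $\bar f(P_i)$. Since $|\mathcal R_c|=q$ and $\min\{1,\cdot\}$ is concave,

$$\mathbb E\,Y_\ell\le\min\Big\{1,\ \mu q\sum_{P\in\mathcal P_\ell}\prod_{i=1}^k\bar f(P_i)\Big\}.$$

So, the average of the $Y_\ell$ has mean at most $\Phi_{\mu q}(\mathcal S,\bar f)$.

The variables $Y_\ell$ lie in $[0,1]$. They are independent because they depend on disjoint sets of permutations. By the inequality of Hoeffding (1963), their average exceeds its mean by more than $\varepsilon$ with probability at most $e^{-2\varepsilon^2L}$. A union bound over $\mathcal F$ finishes the proof. □

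To apply Lemma 4 to all relevant functions, we need many more labels than vertices. We arrange this by starting from a small system with only one route per label. Its surplus of labels lasts through all later products.

**Lemma 5.** *Let $d\ge6$ be an integer, and put $U:=k^{d^3}$ and $\Delta:=k^{d^2}$. There is a $(W,L,Q)$-system with*

$$W\le U\Delta^{11},\qquad U\le L\le U\Delta^{15},\qquad Q=U/\Delta^3,$$

*in which each set of at most $\tau:=\frac12U^{1-1/k}$ vertices serves at most half of the labels.*

*Proof.* Let $\mathcal B$ be the $(m,q,q)$-system of Lemma 2. Apply Lemma 2 again with $3d$ in place of $d$, and give each route its own label. Property 2 is preserved because the routes of an old label are disjoint. This gives a $(W_0,L_0,1)$-system $\mathcal S_0$ with

$$W_0=k^{9d^2+3d},\qquad L_0=k^{18d^2-18d}.$$

For $j=0,\dots,d-1$, let $\mathcal S_{j+1}:=\mathcal S_j\circ\mathcal B$, with permutations to be chosen. By Lemma 3, $\mathcal S_j$ has parameters $W_j=W_0m^j$, $L_j=L_0q^j$, and $Q_j=q^j$. In particular,

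$$W_d=Uk^{10d^2+3d},\qquad L_d=Uk^{15d^2-18d},\qquad Q_d=Uk^{-3d^2},$$

which satisfy the stated bounds.

Let $\mathcal F_{j}$ consist of all functions on the vertices of $\mathcal S_{j}$ with values in $\{0,1/m^d,2/m^d,\dots,1\}$. For $j\le d-1$, we have

$$\ln|\mathcal F_{j+1}|=kW_{j+1}\ln(m^d+1)\le2d^3k^2W_{j+1}$$

and

$$\frac{L_j}{W_{j+1}}=k^{8d^2-22d-4dj}\ge k^{4d^2-18d}\ge k^{d^2}>16d^5k^2 .$$

The last two inequalities use $d\ge6$. Hence $\ln|\mathcal F_{j+1}|<L_j/(8d^2)$, and Lemma 4 applies with $\varepsilon=1/(4d)$. For $j=0,\dots,d-1$ in turn, choose the permutations so that

$$\Phi_{q^{d-j-1}}(\mathcal S_{j+1},f)\le\Phi_{q^{d-j}}(\mathcal S_j,\bar f)+\frac1{4d}\qquad\text{for all }f\in\mathcal F_{j+1}.\tag{4}$$

Now let $S$ be any set of at most $\tau$ vertices of $\mathcal S_d$. Let $f_d$ be its indicator function, and let $f_j:=\bar f_{j+1}$. The values of $f_j$ are multiples of $m^{j-d}$, so $f_j\in\mathcal F_j$. Also, $f_0\le|S|/m^d$ everywhere.

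Sum the inequalities (4), and recall that each label of $\mathcal S_0$ has one route. The fraction of labels served by $S$ is

$$\Phi_1(\mathcal S_d,f_d)\le\Phi_{q^d}(\mathcal S_0,f_0)+\frac14\le q^d\left(\frac{|S|}{m^d}\right)^k+\frac14\le\frac{|S|^k}{U^{k-1}}+\frac14\le2^{-k}+\frac14\le\frac12 .$$

Here we used $q\le m$ and $U\le m^d$. □

### 4.3 From Route Systems to Backbones

A backbone must connect all pairs of vertices. The next lemma shows that $O(s\log L)$ extra relays handle every pair except the intended ones. It uses the familiar bit gadget from diameter lower bounds; see, e.g., Abboud et al. (2016).

**Lemma 6.** *Let $s\ge3$, and take a $(W,L,Q)$-system with $L\ge2$. There is a bidirected graph whose vertex set is the disjoint union of the system's vertices, a set $X$ of size $O(s\log L)$, and, for each label $\ell$, two terminals $a_\ell,b_\ell$ and a set $Z_\ell$ of at most two vertices. It has these properties:*

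1. *every pair of vertices other than the pairs $\{a_\ell,b_\ell\}$ is joined by a short path whose interior is in $X$;*
2. *each route of $\mathcal P_\ell$ is the interior of a short $a_\ell$-$b_\ell$ path, and every other short $a_\ell$-$b_\ell$ path meets $Z_\ell$.*

*The graph can be chosen to have diameter $s$. It can also be chosen to have diameter at most $s-1$.*

*Proof.* Identify the labels with distinct binary strings of length $1+\lceil\log_2L\rceil$, all starting with zero. In every case, turn the arcs of the system into edges, join $a_\ell$ to the first vertices of the routes in $\mathcal P_\ell$, and join $b_\ell$ to their last vertices.

*Diameter $s$.* Let $V_0$ consist of the terminals $a_\ell$, and let $V_s$ consist of the terminals $b_\ell$. For each position $j$ and bit $e$, add a *lane*, which is a path with one new vertex in each of $V_1,\dots,V_k$. Join its first vertex to those $a_\ell$ with $\ell_j=e$, and its last vertex to those $b_\ell$ with $\ell_j\ne e$. Frame the resulting graph $H$. Let $X$ consist of the hubs and the lanes, and let each $Z_\ell$ be empty.

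Some lane joins $a_\ell$ to $b_{\ell'}$ if and only if $\ell\ne\ell'$. Together with Lemma 1, this gives item 1. It also shows that a short $a_\ell$-$b_\ell$ path runs forward through the system, so item 2 follows from Definition 3. The diameter is $s$.

*Diameter at most $s-1$, for $s\ge4$.* Use the same construction, but before framing add isolated vertices $u_\ell$ to $V_2$ and $v_\ell$ to $V_{s-2}$. Let $Z_\ell:=\{u_\ell,v_\ell\}$. After framing, add the edges $\{a_\ell,u_\ell\}$ and $\{v_\ell,b_\ell\}$. If $s=4$, also join every $u_\ell$ to every $v_{\ell'}$. Item 1 holds as before.

For item 2, take a short $a_\ell$-$b_\ell$ path that avoids $Z_\ell$. Let $a$ be its last vertex in $V_0$, and let $b$ be the first vertex of $V_s$ after $a$. On the subpath from $a$ to $b$, only the first and last edges can gain more than one level, and each gains at most two.

The first edge can gain two only if $a\ne a_\ell$. Whenever $a\ne a_\ell$, at least two edges precede $a$, since $V_0$ is independent. The same reasoning applies to $b$. So, the path has more than $s$ edges unless $a=a_\ell$ and $b=b_\ell$. In that case each edge gains exactly one level, the path lies in $H$, and its interior is a route of $\mathcal P_\ell$.

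It remains to bound the diameter. The hub paths from Lemma 1 have at most $s-1$ edges for all pairs except $a_\ell$ with a vertex of $V_{s-1}\cup\{g_{s-1}\}\cup V_s$, and the mirror images of these pairs. From $u_\ell$, the hubs reach $V_{s-1}\cup\{g_{s-1}\}$ in $s-2$ edges. Also, $u_\ell$ reaches each $v_{\ell'}$ in $s-3$ edges, through hubs if $s\ge5$ and directly if $s=4$. So, the exceptional pairs are within distance $s-1$ as well.

*Diameter two, for $s=3$.* Here we do not frame. For each position $j$ and bit $e$, add a vertex $c_{j,e}$. Join it to $a_\ell$ if $\ell_j=e$, and to $b_\ell$ otherwise. Add a vertex $g$ and, for each label, a vertex $u_\ell$ adjacent to $a_\ell$ and $b_\ell$. Join $g$ and each $u_\ell$ to all other nonterminals. Let $X$ consist of $g$ and the vertices $c_{j,e}$, and let $Z_\ell:=\{u_\ell\}$.

Two terminals have a common neighbor $c_{j,e}$ unless they form a pair $\{a_\ell,b_\ell\}$. Two nonterminals are joined through $g$. A terminal reaches any nonterminal through some $c_{j,e}$ and $g$. This proves item 1, and the vertices $u_\ell$ bring the diameter down to two.

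Apart from $u_\ell$, the neighborhoods of $a_\ell$ and $b_\ell$ are disjoint, and every edge between them is an arc of the system. By Definition 3, such an arc is a route of $\mathcal P_\ell$. This proves item 2. □

*Proof of Theorem 2.* Take $M$ disjoint copies of the system from Lemma 5, which together form an $(MW,ML,Q)$-system. Apply Lemma 6.

Set $x_v=1$ on $X$, $x_v=1/Q$ on the system's vertices, and $x_v=0$ elsewhere. This is feasible for FLOW. Indeed, a demand between $a_\ell$ and $b_\ell$ sends $1/Q$ along each of its $Q$ disjoint routes, and all other demands use $X$. The objective value is $|X|+kMW/Q$, where $|X|=O(k\log(ML))=O(M\Delta)$.

Let $D$ be a latency-$s$ CDS, and consider one copy. Either $D$ contains more than $\tau$ of its vertices, or at least $L/2\ge\tau$ of its labels are not served. For each unserved label $\ell$, the set $D$ must meet $Z_\ell$. Summing over the copies gives $|D|\ge M\tau$. Thus, with absolute implied constants,

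$$MU\le n=O(MU\Delta^{15}),\qquad z_{\rm FLOW}=O(M\Delta^{15}),\qquad\gamma\ge\tfrac12MU^{1-1/k}.\tag{5}$$

Let $d\to\infty$, so that $\Delta=U^{1/d}=U^{o(1)}$. Choose $M=\lceil U^{\beta/(1-\beta)}\rceil$ if $\beta<1$, and $M=U^d$ if $\beta=1$. Then $M=n^{\beta+o(1)}$ and $U=n^{1-\beta+o(1)}$. By (5),

$$z_{\rm CUT}\le z_{\rm FLOW}\le n^{\beta+o(1)}\qquad\text{and}\qquad\gamma\ge n^{1-(1-\beta)/k-o(1)}.$$

Substituting these bounds into (1) gives the reverse inequalities. □

### 4.4 Consequences

**Corollary 1** (Integrality gap). *For each fixed $s\ge3$, the integrality gaps of CUT and FLOW are $n^{1-1/(s-1)+o(1)}$. The same holds for the $r$-robust version of CUT, for each fixed $r$.*

*Proof.* The upper bounds follow from Theorem 1, since the LP values are at least one. For the lower bounds, take $\beta=0$. Consecutive values of $d$ give graphs whose values of $\log n$ have ratio tending to one, so the bound holds for all large $n$.

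For the robust version, replace each vertex by a clique of $r$ copies and each edge by a complete join. Give each copy the value $x_v$ of its original. A cut in the new graph contains all $r$ copies of each vertex in some cut of the old graph, since otherwise a short path could be lifted around it. So, it has weight at least $r$. The LP value and the number of vertices grow by a factor of at most $r$, while each latency-$s$ CDS projects to one of the old graph. □

The gap also survives a strong generic strengthening of CUT. Level $p$ of the hierarchy of Sherali and Adams (1990) multiplies each constraint by all products $\prod_{v\in I}x_v\prod_{v\in J}(1-x_v)$ with $|I|+|J|\le p$, and then linearizes.

**Corollary 2.** *For each fixed $s\ge3$, the graphs constructed for $\beta=0$ have LP value $n^{o(1)}$ even after $\lfloor Q/2\rfloor=n^{1-o(1)}$ rounds of Sherali–Adams applied to CUT.*

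*Proof.* We use the standard product distribution. Select all of $X$, and select each system vertex independently with probability $2/Q$. By Lemma 6, each cut meets $X$ or contains at least $Q$ system vertices. So, every cut inequality holds in expectation after conditioning on the values of any $\lfloor Q/2\rfloor$ or fewer variables. This says that the moments of the distribution satisfy the lifted constraints. Their objective value is $|X|+2kW/Q=n^{o(1)}$. □

Finally, we let $s$ grow. In *directed Steiner forest*, one seeks a cheapest set of edges that contains a path for each of several source–sink pairs. Its flow relaxation buys fractional edge capacities that support one unit of flow for each pair separately.

**Corollary 3.** *For infinitely many $n$, the flow relaxation of directed Steiner forest has integrality gap at least*

$$n\cdot\exp\big(-O((\log n)^{2/3}(\log\log n)^{1/3})\big),$$

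*even on acyclic graphs with edge costs in $\{0,1\}$. The same lower bound holds for CUT and FLOW when $s$ is part of the input. All three gaps are $O(n)$.*

*Proof.* Take $k=d$ and $M=1$ in (5). Then $U^{1/k}=\Delta$, so the gaps of CUT and FLOW are at least $n/\Delta^{O(1)}$. This has the stated form because $\ln\Delta=d^2\ln d$ and $\ln n=\Theta(d^3\ln d)$. Both gaps are at most $n$, since $z_{\rm CUT}\ge1$.

For directed Steiner forest, take the same system and split each vertex into a directed edge of cost one. The system's arcs cost zero. For each label, add a source with free edges to the starts of its routes and a sink with free edges from their ends. The graph has $2kW+2L$ vertices. Its LP value is at most $kW/Q$, and its optimum exceeds $\tau$ by Lemma 5. The same estimate follows.

The upper bound is a standard sampling argument; cf. Berman et al. (2013). Buy each edge $e$ with probability $\min\{1,2nx_e\}$. There are at most $2^n$ directed cuts that separate a pair, and each is missed with probability at most $e^{-2n}$. So, the sample is feasible with probability greater than $1/2$, and some feasible outcome costs at most $4n$ times the LP value. □

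## 5 Getting Below the Worst Case

In this section, we give two results with the exponent $(s-2)/(2s-3)$, which is less than $1/2$. Both balance Theorem 1 against a quadratic bound, using the inequality

$$\min\{A,B\}\le A^{\frac{k-1}{2k-1}}B^{\frac k{2k-1}}\qquad(A,B>0).\tag{6}$$

### 5.1 The Importance of Two Extra Hops

Validi and Buchanan (2020) experiment with $s\in\{\operatorname{diam}(G),\operatorname{diam}(G)+1,\operatorname{diam}(G)+2\}$. The third setting has a provably better LP bound in the worst case. The proof uses the known idea of joining pairs of dominating vertices by shortest paths; cf. Kuo (2018).

**Theorem 3.** *Fix $s\ge4$. If $\operatorname{diam}(G)\le s-2$, then $\gamma/z_{\rm CUT}=O\big(n^{(s-2)/(2s-3)}\log n\big)$.*

*Proof.* Let $x$ be optimal for the relaxation of CUT, and write $z=x(V)$. For each demand $(a,b)$, the sets $N^+(a)$ and $N^-(b)$ have weight at least one, by Observation 1. There are at most $2n$ such sets. By the greedy covering bound of Lovász (1975), some set $T$ with $|T|\le(1+\ln2n)z$ meets them all.

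For each $(u,v)\in T\times T$, take the vertices of a shortest $u$-$v$ path, which has at most $s-2$ edges. Their union is a latency-$s$ CDS with at most $k|T|^2$ vertices. Together with (1), this gives

$$\frac\gamma z=O\Big(\min\big\{z\ln^2n,\ (n/z)^{1-1/k}(\ln n)^{1/k}\big\}\Big).$$

Apply (6). The powers of $z$ cancel. □

Consequently, for $\beta=0$ and large $n$, the second family in Theorem 2 has diameter exactly $s-1$. (For $s=3$, this is clear from the construction.) So, one extra hop leaves the worst-case exponent unchanged, while two extra hops lower it.

### 5.2 An Approximation Algorithm

**Theorem 4.** *For each fixed $s\ge3$, the minimum latency-$s$ CDS problem with hop-based distances has a randomized polynomial-time approximation algorithm with ratio*

$$O\big(n^{(s-2)/(2s-3)}(\log n)^{(s-1)/(2s-3)}\big).$$

*Proof.* We compute two solutions and return the smaller. For the first, solve FLOW and round it as in Theorem 1, repeating to amplify the success probability. This solution has $O(n^{1-1/k}(\gamma\ln n)^{1/k})$ vertices.

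For the second, say that a pair $(u,v)$ with $\operatorname{dist}(u,v)\le s-2$ *covers* the demand $(a,b)$ if $u\in N^+(a)$ and $v\in N^-(b)$. We allow $u=v$. If $D^*$ is an optimal backbone, then the pairs from $D^*\times D^*$ cover all demands. Greedy set cover therefore finds a cover with $O(\gamma^2\ln n)$ pairs. Taking a shortest path for each pair gives a latency-$s$ CDS with $O(\gamma^2\ln n)$ vertices.

The ratio is $O(\min\{\gamma\ln n,\ (n/\gamma)^{1-1/k}(\ln n)^{1/k}\})$. Apply (6). □

**Remark 1.** Both procedures work unchanged for any prescribed set of demands that have short paths. Kuo's problem is equivalent to finding a dominating set that gives each pair at distance two a path with at most $\alpha$ relays (Kuo, 2018, Theorem 1, credited there to Ding et al.). Take these pairs as the demands, let $s=\alpha+1$, and add a greedy $O(\log n)$-approximate dominating set. For each fixed integer $\alpha\ge2$, this gives the ratio $\tilde O(n^{(\alpha-1)/(2\alpha-1)})$. It is polynomially smaller than both of Kuo's ratios from Section 1.1.

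## 6 Conclusion

In this paper, we determine how much the length-bounded vertex cut inequalities reveal about a minimum low-latency backbone. For hop-based distances and fixed $s\ge3$, the answer is inequality (1), up to a factor $n^{o(1)}$. The gap of CUT is polynomially smaller than that of POLY, and passing to path flows does not improve its exponent.

Our lower bounds are asymptotic, and the graphs that attain them are very large. They do not predict the gap on any particular test instance.

Two questions remain open. We do not know the true exponent when $s\ge\operatorname{diam}(G)+2$, where Theorem 3 gives only an upper bound. We also do not know how large $\gamma$ can be when $z_{\rm CUT}$ is bounded by a constant rather than by $n^{o(1)}$.
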